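\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\ep}{\varepsilon}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{Minimax bias of estimators for the Hurst coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
We determine how small the bias of a $[0,1]$-valued estimator of the Hurst coefficient $H$ can be,
uniformly in $H\in(0,1)$, given $n$ equidistant observations of a standard fractional Brownian motion
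on a fixed interval. The answer is asymptotic to $c_*/(n\sqrt{\log\log n})$, and the constant $c_*$ is
identified by two variational problems. We also find the sharp trade-off between bias and risk near $H=0$.
For scale-invariant estimators, the least uniform bias on $(0,1)$ is of order $n^{-1/2}$.

\medskip\noindent{\it Keywords and phrases}\quad
Hurst coefficient, fractional Brownian motion, second-order unbiasedness, minimax lower bound,
logarithmic kernel.

\section{Introduction}
Suppose that a standard fractional Brownian motion $B$, with unknown Hurst coefficient $H\in(0,1)$, is
observed at the times $t_j=j\Delta$ $(j=0,\dots,n)$. Here $\Delta=T/n$, the horizon $T>0$ is fixed, and
$n$ is even throughout. Put
\[
d_j=B_{t_{j+1}}-2B_{t_j}+B_{t_{j-1}},\qquad V_n=\sum_{j=1}^{n-1}d_j^2 ,
\]
and let $V_{n/2}$ be the same statistic on the grid of step $2\Delta$. The estimator
\[
\wh H_n=0\vee\Big(\frac12-\frac1{2\log2}\log\frac{V_n}{V_{n/2}}\Big)\wedge1
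\]
is due to Istas and Lang \cite{IL} and Benassi et al.\ \cite{BCIJ}.

Mishura, Yamagishi and Yoshida \cite{MYY} obtained an Edgeworth expansion for $\wh H_n$. They deduced
that, for a suitable function $b$, the modification
\begin{equation}\label{mod}
0\vee\{\wh H_n-n^{-1}b(\wh H_n)\}\wedge1
\end{equation}
is second-order unbiased: its bias is $o(n^{-1})$ at each fixed $H$. We ask whether this can be achieved
uniformly in $H$, by (\ref{mod}) or by any other estimator with values in $[0,1]$, and how much further
the bias can be reduced. It turns out that every estimator of the form (\ref{mod}) has worst-case bias at
least of order $n^{-1/2}$. Uniformly second-order unbiased estimators nevertheless exist, and the best of
them improve on $n^{-1}$ by a factor of exact order $\sqrt{\log\log n}$.

The expansion of \cite{MYY} was extended to fractional stochastic differential equations by Yamagishi
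\cite{Y}, again for fixed $H$. Lakmini and Vidakovic \cite{LV} recently reduced the bias of wavelet
estimators by calibration over a compact range of $H$. We know of no earlier lower bound on the bias of
general estimators of $H$. The conflict between unbiasedness and a restricted range is classical; see
Hoeffding \cite{Ho}. For quadratic estimators of variance components it was studied by LaMotte \cite{La},
and Hartung \cite{Ha} minimized the bias among the nonnegative ones. For the cost of bias reduction in
terms of variance, see Doss and Sethuraman \cite{DS} and Derumigny and Schmidt-Hieber \cite{DSH}.

Neuman and Rosenbaum \cite{NR} showed that a normalized fractional Brownian motion tends to an essentially
log-correlated field as $H\to0$. In the sampled model this field appears, on top of a white noise, when
$H=h/n$. The data are then close to independent variables $x_k\sim N(0,1+h\lambda_k)$, where
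$\sum_{k\le K}\lambda_k\sim2\log K$. The bias at the scale $n^{-1}$ is affected by events whose
probability is a negative power of $n$. On such an event about $\log n$ of the $x_k$ can be unusually
small. This offsets a large value of $x_1$ in the score and raises the observed information to
$2\lambda_1\log\log n$. Both our lower bound and our construction come from this observation.

The results are stated in Section \ref{main} and proved in Section \ref{proof}.

\section{Minimax bias of estimators of $H$}\label{main}
By an \emph{estimator} we mean a Borel function $S$ of $(B_{t_1},\dots,B_{t_n})$ with values in $[0,1]$.
For $\Theta\subset(0,1)$, let
\[
\Bias_\Theta(S)=\sup_{H\in\Theta}\big|E_H[S]-H\big|,\qquad \Bias(S)=\Bias_{(0,1)}(S).
\]
Two constants are needed. Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the subspace $L_0^2$
of functions with mean zero. Define
\[
\Lambda f=\Pi\int_0^1(-2\log|\cdot-t|)\,\Pi f(t)\,dt ,
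\]
and denote the eigenvalues of $\Lambda$ on $L^2_0$ by $\lambda_1\ge\lambda_2\ge\cdots$. They are positive
by Lemma \ref{spec}. With a standard normal variable $\zeta$, let
\[
\beta=\inf_{\psi\ge0}\ \sup_{\theta\ge0}\big|E[\psi(\theta+\zeta)]-\theta\big| ,
\]
where $\psi$ ranges over the nonnegative Borel functions. This is the minimax bias in nonnegative
estimation of a nonnegative normal mean. The choice $\psi(y)=y^+$ gives $\beta\le(2\pi)^{-1/2}$.
The Schwarz inequality gives $E[\psi(1+\zeta)]^2\le e\,E[\psi(\zeta)]E[\psi(2+\zeta)]$.
Hence $(1-\beta)^2\le e\beta(2+\beta)$, and $\beta>1/8$.

Our main result is the following.

\begin{theorem}\label{th1}
As $n\to\infty$,
\[
\inf_S\Bias(S)\sim\frac{\beta}{n\sqrt{2\lambda_1\log\log n}} ,
\]
where the infimum is taken over all estimators.
\end{theorem}

To describe the cost of a small bias, let
\[
\Risk(S)=n\sup_{0<H\le1/n}E_H\big[(S-H)^2\big]^{1/2}.
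\]
Every estimator satisfies $\Risk(S)\le n$, so Theorem \ref{th1} is the case $\rho_n=n$ of the next theorem.

\begin{theorem}\label{th2}
Suppose that $\rho_n\le n$ and $\rho_n\to\infty$.
\begin{description}
\item[(a)] If estimators $S_n$ satisfy $\Risk(S_n)\le\rho_n$ for large $n$, then
\[
\liminf_{n\to\infty}\ n\sqrt{2\lambda_1\log\log\rho_n}\ \Bias_{(0,1/n]}(S_n)\ge\beta .
\]
\item[(b)] There are estimators $S_n$ with $\Risk(S_n)\le\rho_n$ for large $n$ and
\[
\lim_{n\to\infty}\ n\sqrt{2\lambda_1\log\log\rho_n}\ \Bias(S_n)=\beta .
\]
\end{description}
\end{theorem}

Thus the risk near $H=0$ grows doubly exponentially in $(n\,\Bias)^{-2}$. If $n\,\Bias(S_n)\to0$ along a
subsequence and $\Risk(S_n)$ is bounded, a sufficiently slowly growing $\rho_n$ contradicts (a).
So we obtain a corollary.

\begin{corollary}
If $\sup_n\Risk(S_n)<\infty$, then $\liminf_n n\,\Bias(S_n)>0$.
\end{corollary}

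An estimator is \emph{scale-invariant} if it is unchanged when the data are multiplied by a positive
constant. This is the natural requirement when $\sigma B$ is observed with unknown $\sigma$.
It is satisfied by (\ref{mod}), even if $b$ depends on $n$.

\begin{theorem}\label{th3}
\begin{description}
\item[(a)] There are constants $c,C>0$ such that, for large $n$,
\[
cn^{-1/2}\le\inf_{S\text{ scale-invariant}}\Bias(S)\le\Bias(\wh H_n)\le Cn^{-1/2}.
\]
\item[(b)] Let $\Theta_n=(0,1-n^{-1/3}]$. There are scale-invariant estimators $S_n$ such that
\[
\Bias_{\Theta_n}(S_n)\sim\frac{\beta}{n\sqrt{2\lambda_1\log\log n}}
\]
and $S_n-\wh H_n=O_p(n^{-1})$ for every fixed $H\in(0,1)$.
\end{description}
\end{theorem}

By Theorem \ref{th2} (a), the bias in (b) is asymptotically minimal. Knowledge of the scale therefore
matters only near $H=1$. Away from that endpoint the bound is attained without changing the central limit
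theorem of $\wh H_n$.

\begin{remark}\rm
(i) The obstructions come from the endpoints. On a compact subset of $(0,1)$, the estimator
$\ol H^{[2]}$ of Lemma \ref{pilot} has bias $O(n^{-p})$ for every $p$.
(ii) We do not know $\beta$ in closed form. The estimators that attain the bounds rely on rare events.
They prove sharpness and are not proposed for practical use.
\end{remark}

\section{Proof}\label{proof}
We always take $n$ large. The constants $c,C>0$ depend on neither $n$ nor $H$. An event is called
\emph{negligible} if its probability is $O(n^{-p})$ for every $p$, uniformly in the range of $H$ under
discussion. We often use the following consequence of hypercontractivity: a polynomial $F$ of degree two
in Gaussian variables satisfies
\begin{equation}\label{hyper}
P\big[|F|>y\|F\|_2\big]\le Ce^{-cy}\qquad(y>0).
\end{equation}
We write $v(H)=(4-4^H)\Delta^{2H}=E_H[d_j^2]$ and $h=nH$.

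\subsection{Preliminary lemmas}
\subsubsection{The model near $H=0$}
The spectrum of the logarithmic kernel is a classical subject. We prove the facts that we use.

\begin{lemma}\label{spec}
We have $0<\lambda_k\le C/k$ and $\sum_{k\le K}\lambda_k=2\log K+O(1)$.
\end{lemma}
\begin{proof}
Strict positivity follows from the standard formula
$\langle f,\Lambda f\rangle=\int_\bbR|\int_0^1f(s)e^{-i\omega s}ds|^2|\omega|^{-1}d\omega$ for $f\in L_0^2$.
The periodic kernel
\[
-2\log|2\sin\pi(s-t)|=\sum_{k\ge1}\frac2k\cos2\pi k(s-t)
\]
has the eigenvalues $1,1,\frac12,\frac12,\dots$ on $L_0^2$. It differs from $-2\log|s-t|$ by
$2\log(1-s+t)+2\log(1+s-t)$ and a kernel that is smooth on $[0,1]^2$. This difference is of trace class.
Indeed, after a reflection of one variable it suffices to consider
\[
\log(s+t)=\int_0^\infty(e^{-r}-e^{-rs}e^{-rt})\,\frac{dr}r ,
\]
and the kernel in parentheses has rank at most two and Hilbert--Schmidt norm $O(r\wedge r^{-1})$.
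The singular values of a trace class operator are $O(1/k)$, so Weyl's inequality gives
$\lambda_k\le C/k$. Ky Fan's inequality gives the partial sums.
\end{proof}

Identify $\bbR^{n+1}$ isometrically with the step functions on $n+1$ equal subintervals of $(0,1)$.
Let $\mathcal L_n$ be the $n$-dimensional space of those with mean zero, $I$ the orthogonal projection
onto $\mathcal L_n$, and $\Lambda_n=I\Lambda I$. Since $B_0=0$, the data are equivalent to
$Z=\sqrt2\,\Pi(B_{t_0},\dots,B_{t_n})\in\mathcal L_n$. We use two normalizations,
\[
c_H=1\qquad\text{and}\qquad c_H=3/v(H).
\]
The covariance of $c_H^{1/2}Z$ is
\begin{equation}\label{cov}
\Sigma_H=c_H\Big(I-\Pi\big[(|t_i-t_j|^{2H}-1)1_{\{i\ne j\}}\big]_{i,j}\Pi\Big).
\end{equation}

\begin{lemma}\label{expand}
For either normalization there are operators $M_1,M_2$ on $\mathcal L_n$, not depending on $H$, such that
$\|M_1-\Lambda\|_\HS\le Cn^{-1/2}\log n$, $\|M_2\|_\HS\le C\log n$, and
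\[
\|\Sigma_H-I-nHM_1-nH^2M_2\|_\HS\le CnH^3\log^3n\qquad(H\le2n^{-1/4}).
\]
\end{lemma}
\begin{proof}
First let $c_H=1$. Apply Taylor's formula to $\exp(2H\log|t_i-t_j|)$ in (\ref{cov}). The exponent is
bounded above, and $\sum_{i\ne j}|\log|t_i-t_j||^p\le C_pn^2$. This gives the last two estimates.
The operator $M_1$ is the compression by $\Pi$ of the step kernel
$-2(1+n^{-1})\log|t_i-t_j|\,1_{\{i\neq j\}}$, while $\Lambda$ is that of $-2\log(T|s-t|)$.
On the union of the cells with $|i-j|\le1$, both kernels have $L^2$-norm $O(n^{-1/2}\log n)$. On any other cell
they differ by $O(|i-j|^{-1}+n^{-1}\log n)$. This gives the first estimate.

For the second normalization, $c_H=1+c_1H+c_2H^2+O(H^3\log^3n)$ with $c_i=O(\log^in)$.
Replace $M_1$ by $M_1+c_1I/n$ and $M_2$ by $M_2+c_1M_1+c_2I/n$, and use $\|I\|_\HS=\sqrt n$.
\end{proof}

It follows that $\|\Lambda_n-\Lambda\|_\HS\le Cn^{-1/2}\log n$ and
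\begin{equation}\label{first}
\|\Sigma_H-I-h\Lambda_n\|_\HS\le Ch(n^{-1/2}+H)\log n\qquad(H\le2n^{-1/4}).
\end{equation}
By the min-max principle, the ordered eigenvalues $\lambda_{n,k}$ of $\Lambda_n$ on $\mathcal L_n$ are
positive and satisfy
\begin{equation}\label{eig}
\lambda_k-Cn^{-1/2}\log n\le\lambda_{n,k}\le\lambda_k .
\end{equation}
The operators $\Lambda$, $\Lambda_n$ and $\Sigma_H$ commute with the reflection $s\mapsto1-s$. Choose
orthonormal eigenvectors $e_1,\dots,e_n$ of $\Lambda_n$, each even or odd under this reflection, and set
\[
x_k=c_H^{1/2}\langle Z,e_k\rangle .
\]
For every $H$, the even coordinates are independent of the odd ones.
Let $Q_h$ denote the law, and the expectation, under which the $x_k$ are independent
$N(0,1+h\lambda_{n,k})$ variables.

\begin{lemma}\label{compare}
For $0<h\le n^{1/5}$ and every Borel function $F$ of $(x_k)$ with values in $[0,1]$,
\[
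\big|E_{h/n}[F]-Q_h[F]\big|\le Cn^{-1/4}\big(E_{h/n}[F]\wedge Q_h[F]\big)+Cn^{-4}.
\]
\end{lemma}
\begin{proof}
Diagonalize the two covariances simultaneously. Since $I+h\Lambda_n\ge I$, the estimate (\ref{first})
shows that the ratios $1+r_k$ of the variances satisfy $(\sum r_k^2)^{1/2}\le Cn^{-3/10}\log n$.
The log-likelihood ratio is a quadratic polynomial with $L^2$-norm $O((\sum r_k^2)^{1/2})$ under either
law. By (\ref{hyper}), its modulus is at most $n^{-1/4}$ outside an event that is negligible under both.
\end{proof}

\subsubsection{The constant $\beta$}
\begin{lemma}\label{beta}
\begin{description}
\item[(a)] If a positive measure $\nu$ on $\bbR$ satisfies
$|e^{-\theta^2/2}\int e^{\theta y}\nu(dy)-\theta|\le b$ for all $\theta>0$, then $\beta\le b$.
\item[(b)] For every $\delta>0$ there is a smooth $\psi\ge0$ such that $\psi(y)=y^+$ for large $|y|$ and
$\sup_{\theta\ge0}|E[\psi(\theta+\zeta)]-\theta|\le\beta+\delta$.
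\end{description}
\end{lemma}
\begin{proof}
(a): Let $\phi$ be the standard normal density, $\mu=\nu/\phi$ and
$f(\theta)=\int\phi(y-\theta)\mu(dy)$. By assumption, $|f(\theta)-\theta|\le b$ for $\theta>0$.
Take a smooth probability density $k$ supported in $(-\delta,0)$, and put $\psi=k*\mu$. For $\theta\ge0$,
$E[\psi(\theta+\zeta)]=\int k(z)f(\theta-z)dz$ is within $b+\delta$ of $\theta$. Let $\delta\to0$.

(b): The same convolution produces a smooth $\psi\ge0$ with bias at most $\beta+\delta/3$.
Since $\phi(y-\theta)\le\phi(y)$ for $y\le0\le\theta$, we can cut $\psi$ off smoothly far to the left at
a further cost of at most $\delta/3$. Put $g(y)=\psi(y)-y$. The bound on the bias then implies
$\int_y^{y+1}|g|\le C(1+|y|)$ for all $y$.

Let $\chi:\bbR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
For $R\ge1$, put $\chi_R(y)=\chi(R^{-1}\log(y\vee1))$. The function $\psi_R=\psi-\chi_Rg$ is smooth,
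nonnegative and equal to $y^+$ for large $|y|$. Its bias at $\theta$ is
\[
(1-\chi_R(\theta))E[g(\theta+\zeta)]-E\big[(\chi_R(\theta+\zeta)-\chi_R(\theta))g(\theta+\zeta)\big].
\]
From $|\chi_R'(y)|\le CR^{-1}(1+|y|)^{-1}$ we get
$|\chi_R(\theta+z)-\chi_R(\theta)|\le CR^{-1}(1+|z|)^2/(1+\theta)$. The second term is therefore
$O(R^{-1})$, uniformly in $\theta\ge0$. Take $R$ large.
\end{proof}

\subsubsection{Quadratic variations, uniformly in $H$}
Let $\gamma(j)=\frac12(|j+1|^{2H}-2|j|^{2H}+|j-1|^{2H})$ and $u=1-H$. Then
$E_H[d_id_{i+j}]=-\Delta^{2H}q(j)$, where $q(j)=\gamma(j+1)-2\gamma(j)+\gamma(j-1)$.
Writing a fourth difference as an integral, we have for $j\ge3$
\begin{equation}\label{fourth}
q(j)=2u(1-u)(1-4u^2)\int_{[-1/2,1/2]^4}(j+s_1+\dots+s_4)^{-2-2u}ds .
\end{equation}
Moreover, $q(j)=O(u)$ for $|j|\le2$, and $4-4^H\ge3u$. So the correlations of the $d_j$ are absolutely
summable, uniformly in $H\in(0,1)$, as is known from Breton and Coeurjolly \cite{BC}. In particular,
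their correlation matrix $\mathsf R$ has operator norm at most $C$.

\begin{lemma}\label{qv}
Let $V$ be the sum of the squares of $N\ge n/3$ consecutive second differences on the grid of step $\Delta$
or $2\Delta$, and let $D=V/E_H[V]-1$. Let $x$ be a vector of $K$ linear functionals of the data.
The following hold uniformly in $H\in(0,1)$.
\begin{description}
\item[(a)] $\|D\|_2\le Cn^{-1/2}$ and $\|E_H[D\,|\,x]\|_2\le C\sqrt K/n$.
\item[(b)] If $K\le\log n$ and $\kappa=(1+D)^{1/2}$, then for every Borel function $F$ with $|F|\le1$,
\[
\big|E_H[F(x/\kappa)]-E_H[F(x)]\big|\le Cn^{-1}(\log n)^8E_H[|F(x)|]+Cn^{-2}.
\]
\end{description}
\end{lemma}
\begin{proof}
After a linear change of variables, and a reduction of $K$ if necessary, $x$ is standard normal. Write the
vector of standardized second differences as $\Gamma x+d'$ with $d'$ independent of $x$. Both
$\Gamma\Gamma^\top$ and the covariance of $d'$ are dominated by $\mathsf R$.

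(a): We have $E_H[D^2]=2\operatorname{tr}\mathsf R^2/N^2$ and
$E_H[D\,|\,x]=(|\Gamma x|^2-\operatorname{tr}\Gamma^\top\Gamma)/N$. Both estimates follow.

(b): Put $\ell=\log n$ and $\kappa_0^2=|d'|^2/N$, so that $E_H[\kappa_0^2]=1+O(K/n)$. Outside a negligible
event, $|\kappa_0^2-1|\le n^{-1/2}\ell^2$ and $|\Gamma^\top d'|\le\ell$. Fix such a value of $d'$. Since
\[
\kappa^2=\kappa_0^2+N^{-1}\big(2\langle\Gamma^\top d',x\rangle+|\Gamma x|^2\big),
\]
we have $\kappa=\kappa_0+O(\ell^2/n)$ on the ball $|x|\le3\ell$. The derivative of the map
$x\mapsto x/\kappa$ on this ball is $\kappa_0^{-1}$ times the identity plus $O(\ell^2/n)$. The map is
therefore injective there. It preserves rays, so its image contains the ball $|z|\le2\ell$.
On the latter ball, the density of the image measure relative to the standard normal law is
\[
e^{-(\kappa^2-1)|z|^2/2}\kappa_0^K\big(1+O(\ell^3/n)\big)
=1+\tfrac12(\kappa_0^2-1)(K-|z|^2)+O(\ell^8/n).
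\]
Integration over the admitted values of $d'$ gives $1+O(\ell^8/n)$. The omitted values of $x$ and $z$ have
norm greater than $\ell$, and $\{|x|>\ell\}$ is negligible.
\end{proof}

Away from $H=0$ we will use one of two simple estimators. The function $v$ is a decreasing bijection from
$(-\infty,1)$ onto $(0,\infty)$. With $V^-=\sum_{j<n/2}d_j^2$ and $V^+=\sum_{j>n/2}d_j^2$, let
\[
\ol H^{[1]}=0\vee v^{-1}\Big(\frac{V_n}{n-1}\Big),\qquad
\ol H^{[2]}=0\vee\Big(\frac1{2\log2}\log\frac{V_{n/2}}{\sqrt{V^-V^+}}\Big)\wedge1 .
\]
The first is the usual moment estimator for known scale; see Coeurjolly \cite{Co}. The second is
scale-invariant. It uses the familiar fact that a logarithmic slope is unbiased when the normalized
statistics at the two scales have the same law; compare \cite{LV}.

\begin{lemma}\label{pilot}
Let $\ol H$ be $\ol H^{[1]}$ or $\ol H^{[2]}$. The event $|\ol H-H|>n^{-1/3}$ is negligible for
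$H\in(0,1)$. Suppose that $H\ge n^{-0.47}$, and in the case of $\ol H^{[2]}$ also that $H\le1-n^{-1/3}$.
Then, for any vector $\eta$ of $20$ linear functionals of the data,
\[
|E_H[\ol H]-H|\le\frac C{n\log n},\qquad\|\ol H-H\|_2\le\frac C{\sqrt n},\qquad
\|E_H[\ol H-H\,|\,\eta]\|_2\le\frac Cn .
\]
\end{lemma}
\begin{proof}
Let $D,D',D^\pm$ correspond to $V_n,V_{n/2},V^\pm$ as in Lemma \ref{qv}. Outside a negligible event, all
four are at most $n^{-0.49}$ in modulus.

Put $l=\log v$ and $p=4^H\log4/(4-4^H)$. Then $l'=-p-2\log(n/T)$ and $l''=-p(p+\log4)$. Hence the first two
derivatives of $l^{-1}$ are bounded by $C/\log n$. When $|D|\le1/2$, the value of $\ol H^{[1]}$ before
truncation is therefore
\[
l^{-1}\big(l(H)+\log(1+D)\big)=H+D/l'(H)+O(D^2/\log n).
\]
Let $g(y)=\log(1+y)1_{\{|y|\le1/2\}}=y+O(y^2)$. Outside the negligible event, the value of $\ol H^{[2]}$
before truncation is
\begin{equation}\label{ratio}
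H+\frac1{2\log2}\Big(g(D')-\frac12g(D^-)-\frac12g(D^+)\Big).
\end{equation}
This variable has mean exactly $H$, because $D',D^-,D^+$ have the same law by self-similarity and
stationarity of increments. The first assertion follows from the two displays. In the stated ranges of $H$,
truncation occurs only on the negligible event, and Lemma \ref{qv} (a) gives the remaining assertions.
\end{proof}

\subsection{Proof of Theorem \ref{th2} (a)}
In this subsection and the next two, we write
\[
\rho=\rho_n,\qquad A=\log\log\rho,\qquad\ep=(2\lambda_1A)^{-1/2}.
\]
Here we take $c_H=1$, so that an estimator is a function of $(x_k)$ not involving $H$. Suppose that
$\Bias_{(0,1/n]}(S_n)\le b\ep/n$ along a subsequence. We must show that $b\ge\beta$.

Define
\[
Y=\frac\ep2\sum_k\lambda_{n,k}(x_k^2-1),\qquad J=\ep^2\sum_k\lambda_{n,k}^2x_k^2 .
\]
For fixed $\theta>0$, since $\sum\lambda_k^2<\infty$,
\begin{align}
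\log\frac{dQ_{\ep\theta}}{dQ_0}
&=\frac12\sum_k\Big\{\frac{\ep\theta\lambda_{n,k}x_k^2}{1+\ep\theta\lambda_{n,k}}
-\log(1+\ep\theta\lambda_{n,k})\Big\}\notag\\
&=\theta Y-\frac{\theta^2}2J\,(1+O(\ep))+O(\ep^2),\label{lr}
\end{align}
where the error terms are uniform in $(x_k)$.

The key step is to bound the curvature $J$ in terms of the score $Y$. We claim that, for a constant $C_0$,
the event $G=\{J\le1+2\lambda_1\ep Y+C_0\ep^2\}$ satisfies
\begin{equation}\label{good}
Q_h[G^c]\le\rho^{-4}\qquad(h\ge0).
\end{equation}
Put $a_k=\lambda_{n,k}(\lambda_1-\lambda_{n,k})\ge0$. Then
\[
\ep^{-2}(J-2\lambda_1\ep Y)=\sum_k\lambda_{n,k}^2+\sum_ka_k(1-x_k^2).
\]
Let $K_0=\lceil\log\rho\rceil$. By Lemma \ref{spec}, the terms $k\le K_0$ of the last sum add up to at most
$\lambda_1\sum_{k\le K_0}\lambda_k\le\ep^{-2}+C$. For the other terms, we use the usual bound for the lower
tail of a chi-square sum:
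\[
Q_h\big[e^{ta_k(1-x_k^2)}\big]\le e^{ta_k}(1+2ta_k)^{-1/2}\le e^{t^2a_k^2}\qquad(t\ge0).
\]
Since $\sum_{k>K_0}a_k^2\le C/K_0$, their sum exceeds a constant $C_1$ with probability at most
$\exp(-cC_1^2K_0)$. A large $C_1$ gives (\ref{good}).

By (\ref{good}), Lemma \ref{compare} and $\rho\le n$, we have $P_{\ep\theta/n}[G^c]\le C\rho^{-4}$.
The bound on the risk and the Schwarz inequality give $E_{\ep\theta/n}[nS_n1_{G^c}]\le C/\rho=o(\ep)$.
Put $F_n=nS_n/\ep$. Applying Lemma \ref{compare} to $S_n1_G$, we obtain
\begin{equation}\label{fn}
\limsup_n\big|Q_{\ep\theta}[F_n1_G]-\theta\big|\le b\qquad(\theta>0).
\end{equation}

Let $G'=G\cap\{Y\le\ep^{-1/2}\}$. On $G\setminus G'$ we have $J\le C\ep^{1/2}Y$, so (\ref{lr}) equals
$\theta Y(1+o(1))$. As $F_n\ge0$,
\[
Q_{\ep\theta}[F_n1_{G\setminus G'}]\le\exp(-\tfrac12\ep^{-1/2})\,Q_{\ep(\theta+1)}[F_n1_G]\to0 .
\]
On $G'$ we have $0\le J\le1+C\ep^{1/2}$, so (\ref{lr}) equals $\theta Y-\theta^2(J\wedge1)/2+o(1)$.
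Take $\zeta$ independent of $(x_k)$, and let $\nu_n$ be the distribution of $Y+(1-J\wedge1)^{1/2}\zeta$
under the positive measure $F_n1_{G'}dQ_0$. Then
\[
e^{-\theta^2/2}\int e^{\theta y}\nu_n(dy)
=Q_0\big[F_n1_{G'}e^{\theta Y-\theta^2(J\wedge1)/2}\big]=Q_{\ep\theta}[F_n1_G]+o(1).
\]
By (\ref{fn}), these Laplace transforms are bounded in $n$ at each $\theta>0$. Hence $\nu_n$ converges
vaguely to a measure $\nu$ along a further subsequence. The bounds at $\theta/2$ and $2\theta$ control the
two tails of $e^{\theta y}\nu_n(dy)$, so the Laplace transforms converge for every $\theta>0$.
Thus $\nu$ satisfies the assumption of Lemma \ref{beta} (a), and $b\ge\beta$. \qed

\subsection{An estimator carried by rare events}
We next attain the bound in the model $(Q_h)$, for $h$ not too large. The device is a weight with
expectation close to one, under which $x_1$ becomes a precise measurement of $h$. Fix $\delta>0$; until the
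end of Section \ref{upper}, constants may depend on $\delta$. Let
\[
L=\lceil A^{10}\rceil,\qquad K=\lfloor e^A/A^2\rfloor\le\log n .
\]

\begin{proposition}\label{rare}
There is a function $W$ of $x_1$ and $(x_k)_{L\le k\le K}$ such that $0\le W\le\rho^{1/2}$,
\[
\sup_{0\le h\le A^3}\big|Q_h[W]-h\big|\le(\beta+\delta+o(1))\ep,
\qquad\text{and}\qquad Q_h[W]\le C(1+h)\quad(h\ge0).
\]
\end{proposition}
\begin{proof}
Let
\[
r=1-\frac1A,\qquad a=\frac r2\sum_{k=L}^K\lambda_{n,k},\qquad
s=\Big(\frac{2a}{\lambda_{n,1}}\Big)^{1/2},\qquad\sigma=\frac1{s\lambda_{n,1}} .
\]
By Lemma \ref{spec} and (\ref{eig}), $a\sim\log(K/L)\sim A$. Hence $\sigma\sim\ep$.
With the function $\psi$ of Lemma \ref{beta} (b), define
\[
\mathcal E=e^{sx_1-s^2/2}\prod_{k=L}^KA^{1/2}e^{-(A-1)x_k^2/2},\qquad
W=\mathcal E\,\sigma\psi(x_1-s)\,1_{\{\sigma(x_1-s)\le2A^3\}} .
\]
On the event in the indicator,
\begin{equation}\label{supp}
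\sigma\psi(x_1-s)\le3A^3,\qquad sx_1-s^2/2\le a/\lambda_{n,1}+4aA^3\le5aA^3 .
\end{equation}
Therefore $\log W\le CA^4+\frac12K\log A=o(\log\rho)$, which gives $W\le\rho^{1/2}$.

Gaussian integration shows that $m(h):=Q_h[\mathcal E]=e^{ah}\pi(h)$, where
$\pi(h)=\prod_{k=L}^K(1+rh\lambda_{n,k})^{-1/2}$. By the choice of $a$, the terms linear in $h$ cancel in
$\log m(h)$, and
\begin{equation}\label{mass}
0\le\log m(h)\le h^2\sum_{k\ge L}\lambda_k^2\le Ch^2A^{-10}.
\end{equation}
Under the probability measure $\mathcal E\,dQ_h/m(h)$, the variable $x_1-s$ is normal with mean
$\theta=h/\sigma$ and variance $\tau^2=1+h\lambda_{n,1}$. Thus
\[
Q_h[W]=m(h)\,\sigma E\big[\psi(\theta+\tau\zeta)1_{\{\theta+\tau\zeta\le2A^3/\sigma\}}\big].
\]
Let $h\le A^3$. Replacing $m(h)$ by $1$ costs $O(A^{-1})=o(\ep)$, by (\ref{supp}) and (\ref{mass}).
The indicator vanishes only if $\zeta\ge cA^2$, so its removal also costs $o(\ep)$. Consequently,
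\[
Q_h[W]-h=\sigma E[g(\theta+\tau\zeta)]+o(\ep),\qquad g(y)=\psi(y)-y .
\]
The function $g$ is Lipschitz and vanishes on a half-line $[y_0,\infty)$. If $h\le\sigma^{1/2}$, then
$\tau=1+o(1)$, and $|E[g(\theta+\tau\zeta)]|\le\beta+\delta+o(1)$. If $\sigma^{1/2}<h\le A^3$, then
$(\theta-y_0)/\tau\ge c\sigma^{-1/2}$, and $|E[g(\theta+\tau\zeta)]|\le C\tau e^{-c/\sigma}=o(1)$.
This proves the estimate of the bias.

It remains to show that $Q_h[W]\le CA^3$ for $h\ge A^3$. For $h\le5A^3$, we have
$Q_h[W]\le3A^3m(h)\le CA^3$. For $h\ge5A^3$, (\ref{supp}) and the monotonicity of $\pi$ give
\[
Q_h[W]\le3A^3e^{5aA^3}\pi(h)\le3A^3m(5A^3)\le CA^3 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{th2} (b) and \ref{th3} (b)}\label{upper}
We take $\ol H=\ol H^{[1]}$ for Theorem \ref{th2} (b). For Theorem \ref{th3} (b), we take
$\ol H=\ol H^{[2]}$ and $\rho=n$, and restrict $H$ to $\Theta_n$. In both cases let $c_H=3/v(H)$,
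$x=(x_1,\dots,x_K)$ and $\kappa^2=V_n/E_H[V_n]$. Then
\[
x_k/\kappa=\big(3(n-1)/V_n\big)^{1/2}\langle Z,e_k\rangle
\]
is a scale-invariant statistic.

\subsubsection{Construction}
The operator $\Lambda$ is strictly positive on both the even and the odd part of $L_0^2$, and
$\Lambda_n\to\Lambda$ in norm. So we can choose twenty odd coordinates, forming a vector $\eta$, and one
even coordinate $\xi$, whose indices lie between $2$ and a fixed number. Their eigenvalues are bounded
away from zero. The variables $\xi$ and $\eta$ are independent under every $P_H$, and $W$ is independent
of $\eta$ under every $Q_h$.

Let $e$ be the eigenvector belonging to $\xi$, and let $\alpha_i=\langle e,M_ie\rangle$. By Lemma
\ref{expand}, $c\le\alpha_1\le C$ and $|\alpha_2|\le C\log n$. Define
\[
U^\circ=\frac{\xi^2-1}{n\alpha_1}-\frac{\alpha_2\xi^4}{3n^2\alpha_1^3},\qquad U=0\vee U^\circ\wedge1 ,
\]
and three nonnegative weights
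\[
w_0=1_{\{|\eta|^2\le A^2\}},\qquad
w_2=0\vee\Big(\frac{20\log|\eta|^2}{\log n}-11\Big)\wedge1,\qquad w_1=1-w_0-w_2 .
\]
Thus $w_2=0$ for $|\eta|^2\le n^{11/20}$, and $w_2=1$ for $|\eta|^2\ge n^{3/5}$.
Regarding all of these as functions of $x$, we set
\[
S^\circ=(w_0W/n+w_1U)(x/\kappa)+w_2(x/\kappa)\,\ol H,\qquad
S=\begin{cases}S^\circ&(\ol H\le n^{-1/4}),\\ \ol H&(\ol H>n^{-1/4}).\end{cases}
\]
The estimator $S$ takes values in $[0,1]$, and it is scale-invariant if $\ol H$ is.

\subsubsection{Estimates of the bias and the risk}
Note that $1/\log n=o(\ep)$. If $H>2n^{-1/4}$, then $S=\ol H$ outside a negligible event, and the bias is
$o(\ep/n)$ by Lemma \ref{pilot}. From now on let $H\le2n^{-1/4}$. By (\ref{first}), the eigenvalues of the
covariance matrix of $(\xi,\eta)$ lie between $c(1+h)$ and $C(1+h)$. Hence
\begin{equation}\label{tails}
P_H\big[|\eta|^2\le y\big]\le C\Big(\frac y{1+h}\Big)^{10},\qquad
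P_H\big[|\eta|^2>y\big]\le Ce^{-cy/(1+h)} ,
\end{equation}
and the same bounds hold under $Q_h$.

We have $S\ne S^\circ$ only if $\ol H>n^{-1/4}$ and $|\eta/\kappa|^2<n^{3/5}$. For $H\le n^{-1/4}/2$, the
first event is negligible. For larger $H$, the second has probability $O(n^{-3/2})$ by (\ref{tails}).
So it suffices to estimate the bias of $S^\circ$. Write
\[
S^\circ-H=\Phi(x/\kappa)+w_2(x/\kappa)(\ol H-H),\qquad\Phi=w_0(W/n-H)+w_1(U-H).
\]
We first treat the two terms of $\Phi(x)$.

\medskip\noindent\emph{The term with $w_0$.}
For $h>n^{1/5}$, its expectation is $O(A^{20}n^{-2})$ by (\ref{tails}). For $h\le n^{1/5}$,
Lemma \ref{compare} and Proposition \ref{rare} give
\[
E_H[w_0(W-h)]=Q_h[w_0]\,(Q_h[W]-h)+O(n^{-1/20}).
\]
The modulus of the first term on the right is at most $(\beta+\delta+o(1))\ep$ if $h\le A^3$, and at most
$CA^{20}h^{-9}\le CA^{-7}$ if $h>A^3$.

\medskip\noindent\emph{The term with $w_1$.}
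By Lemma \ref{expand}, $E_H[\xi^2]=1+n\alpha_1z$ with $z=H+(\alpha_2/\alpha_1)H^2+O(H^3\log^3n)$. Therefore
\[
E_H[U^\circ]=z-\frac{\alpha_2}{\alpha_1}\Big(z+\frac1{n\alpha_1}\Big)^2
=H+O\big(H^3\log^3n+n^{-5/4}\log n\big).
\]
Outside the negligible event $\xi^2>n^{4/5}$, we have $U^\circ=(\xi^2(1+o(1))-1)/(n\alpha_1)$. This lies in
$[-C/n,1]$ and is nonnegative when $\xi^2\ge2$. Hence $|E_H[U-U^\circ]|\le Cn^{-1}(1+h)^{-1/2}$.
Since $w_1$ vanishes unless $A^2<|\eta|^2<n^{3/5}$, (\ref{tails}) yields
\[
E_H[w_1]\,H^3\le Cn^{-6/5},\qquad E_H[w_1]\,(1+h)^{-1/2}\le C/A .
\]
By independence, $E_H[w_1(U-H)]=E_H[w_1](E_H[U]-H)=o(\ep/n)$.

\medskip
Together, these estimates give $|E_H[\Phi(x)]|\le(\beta+\delta+o(1))\ep/n$. Moreover, $|\Phi|\le1$ and
$E_H[|\Phi(x)|]\le Cn^{-1/4}$. By Lemma \ref{qv} (b), the same bound holds for $|E_H[\Phi(x/\kappa)]|$.

\medskip\noindent\emph{The term with $w_2$.}
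For $H<n^{-0.47}$, the event $w_2(x/\kappa)>0$ is negligible by (\ref{tails}). Let $H\ge n^{-0.47}$.
The weight $w_2$ is a function of $\log|\eta|^2$ with Lipschitz constant $20/\log n$, and the variance of
$\log|\eta|^2$ is bounded, by (\ref{tails}). Thus
\[
\|w_2(x/\kappa)-w_2(x)\|_2\le\frac C{\sqrt n\log n},\qquad
\|w_2(x)-E_H[w_2(x)]\|_2\le\frac C{\log n}.
\]
Write $w_2(x/\kappa)$ as the sum of these two differences and the constant $E_H[w_2(x)]$.
Combine the three parts with the second, third and first estimate of Lemma \ref{pilot}, respectively.
We obtain $E_H[w_2(x/\kappa)(\ol H-H)]=O(1/(n\log n))$.

\medskip
We have proved that the bias of $S$ is at most $(\beta+\delta+o(1))\ep/n$, uniformly over the required
range of $H$. For $H\le1/n$, outside a negligible event we have $S=S^\circ$, $w_2(x/\kappa)=0$ and
$\kappa\ge1/2$. Then $nS\le\rho^{1/2}+C(1+\xi^4)$, so $\Risk(S)\le\rho^{1/2}+C\le\rho$ for large $n$.
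Letting $\delta$ tend to zero sufficiently slowly with $n$ gives both upper bounds. The matching lower
bounds are provided by Theorem \ref{th2} (a).

Finally, fix $H\in(0,1)$ and let $\ol H=\ol H^{[2]}$. Then $S=\ol H^{[2]}$ with probability tending to one.
In the notation of Lemma \ref{pilot}, when $|D|,|D'|\le1/2$, the value of $\wh H_n$ before truncation is
\begin{equation}\label{hat}
H+\frac{\log(1+D')-\log(1+D)}{2\log2}+O(n^{-1}).
\end{equation}
Since $D=(D^-+D^+)/2+O_p(n^{-1})$, comparison with (\ref{ratio}) shows that $S-\wh H_n=O_p(n^{-1})$. \qed

\subsection{Proof of Theorem \ref{th3} (a)}
The upper bound follows from (\ref{hat}) and Lemma \ref{qv} (a). For the lower bound, let
$u=1-H\in(0,2n^{-1/2}]$. We enlarge the experiment by the circulant embedding of Davies and Harte
\cite{DH}; see also Dietrich and Newsam \cite{DN}.

The $n$ increments of $u^{-1/2}\Delta^{-H}B$ have covariance function $\gamma(j)/u$. Extend its values on
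$|j|\le n$ with period $2n$. The resulting circulant matrix has a real orthonormal eigenbasis that does not
depend on $u$, with eigenvalues
\[
\mu_k(u)=u^{-1}\sum_{j=-n+1}^n\gamma(j)\cos j\omega_k,\qquad\omega_k=\pi|k|/n\quad(-n<k\le n).
\]
Since $\gamma(j)=1+O(u\log n)$ for $|j|\le n$, we have $\mu_0(u)=(2n/u)(1+O(u\log n))$.
For $k\ne0$, two summations by parts give
\[
\mu_k(u)=\sum_{j=1}^nb_j(u)\,\frac{1-\cos j\omega_k}{1-\cos\omega_k},
\]
where $b_j(u)=q(j)/u$ for $j<n$, and
\[
b_n(u)=\frac{\gamma(n-1)-\gamma(n)}u
=2(1-u)(1-2u)\int_{[-1/2,1/2]^3}\big(n-\tfrac12+s_1+s_2+s_3\big)^{-1-2u}ds .
\]
All the $b_j$ extend smoothly to $u=0$, with $b_1(0)=16\log2-9\log3>0$ and $b_2(0)=36\log3-56\log2>0$.
Together with (\ref{fourth}), this shows that, for $0\le u\le2n^{-1/2}$,
\[
b_j\asymp j^{-2}\ \ (j<n),\qquad b_n\asymp n^{-1},\qquad|b_j^{(i)}|\le Cb_j\log^i(2j)\ \ (i=1,2).
\]
Put $\ell_k=\log(2n/|k|)$. The terms with $j\le\pi/\omega_k$ give
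$\sum_jb_j(1-\cos j\omega_k)\ge c\omega_k$. On the other hand,
\[
\sum_j|b_j^{(i)}|(1-\cos j\omega_k)
\le C\sum_{j<n}(\omega_k^2\wedge j^{-2})\log^i(2j)+\frac{C\log^i(2n)}n\le C\omega_k\ell_k^i .
\]
Thus $\mu_k>0$, and $g_k=\log\mu_k$ satisfies
\begin{equation}\label{gk}
|g_k'|\le C\ell_k,\qquad|g_k''|\le C\ell_k^2\qquad(k\ne0).
\end{equation}
Note also that $\sum_{k\ne0}\ell_k^p\le C_pn$ for every $p>0$.

Let $p_u$ be the joint density of independent variables $y_k\sim N(0,\mu_k(u))$. The rescaled increments have
the law of a fixed linear function of $y=(y_k)$. If $S$ is scale-invariant, there is therefore a function
$F$ with values in $[0,1]$, not depending on $u$, such that $E_H[1-S]=\int Fp_u$.

Fix $\delta\in(0,1/2)$, and suppose that $\Bias(S)\le\delta n^{-1/2}$. Consider the equally spaced points
\[
u_0=\delta n^{-1/2},\qquad u_1=n^{-1/2},\qquad u_2=(2-\delta)n^{-1/2},
\]
and the event
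\[
G=\Big\{y_0^2\le n^{3/2}\log^2n,\ \ \sum_{k\ne0}\ell_k^2y_k^2/\mu_k(u_1)\le C_2n\Big\}.
\]
For a large constant $C_2$, the normal tail bound and Chebyshev's inequality give
$\int_{G^c}p_{u_1}=O(n^{-1})$. On $G$, uniformly in $u\in[u_0,u_2]$,
\[
\log p_u=\frac12\log u-\frac{uy_0^2}{4n}
-\frac12\sum_{k\ne0}\big(g_k(u)+y_k^2e^{-g_k(u)}\big)+c_n+o(1),
\]
where $c_n$ does not depend on $u$. The second term is linear in $u$. By (\ref{gk}), the second derivative
of the sum is $O(n)$ on $G$. It follows that
\[
p_{u_1}\le C\delta^{-1/4}(p_{u_0}p_{u_2})^{1/2}\quad\text{on }G,
\]
with $C$ independent of $\delta$. By the Schwarz inequality,
\[
\frac{(1-\delta-o(1))^2}n\le\Big(\int_GFp_{u_1}\Big)^2
\le C\delta^{-1/2}\int Fp_{u_0}\int Fp_{u_2}\le\frac{4C\delta^{1/2}}n .
\]
This is impossible for a sufficiently small fixed $\delta$ and all large $n$. \qed

\end{document}
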